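# The price of symmetry for staircase mechanisms in multiparameter local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amorino and Gloter showed that, for a scalar parameter, the asymmetry of an $\alpha$-locally private staircase mechanism contributes $O(\alpha^3)$ to a Fisher information of order $\alpha^2$. We determine how far this principle extends to parameters of arbitrary dimension. Let $K(\alpha)$ be the smallest constant such that, at any point of any regular model, the information matrix of every $\alpha$-private mechanism is at most $K(\alpha)$ times that of some symmetric one. We compute $K(\alpha)$ exactly for $\alpha\le\log 2$. In particular, $K(\alpha)=1+(\sqrt2-1)\alpha+O(\alpha^2)$, and the coefficient $\sqrt2-1$ cannot be lowered even for models that do not depend on $\alpha$. The lower bound rests on a sharp Khintchine-type inequality for Bernoulli variables with mean near $1-1/\sqrt2$. As $\alpha\to\infty$, we obtain $K(\alpha)=e^\alpha/4+O(e^{\alpha/2})$. For parameters of dimension $d$, the corresponding constant has order $d\log(1+e^\alpha/d)$, uniformly in $d$ and $\alpha$.

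*Keywords: local differential privacy, Fisher information, staircase mechanism, one-bit communication, Khintchine inequality*

*MSC2020 subject classifications: Primary 62F12; secondary 62B15, 60E15*

## 1 Introduction

Under local differential privacy (LDP), each observation is randomized by its owner before the statistician receives it. The randomization can be chosen, subject to a privacy budget $\alpha$, and this choice determines how accurate the inference can be. Minimax rates were obtained in [6] and local minimax bounds in [7]. Steinberger [18] showed that efficient estimation leads to maximizing the Fisher information over all $\alpha$-LDP mechanisms.

This maximization can be restricted to staircase mechanisms, whose likelihoods take two values in the ratio $e^\alpha$. The reduction is due to [11] for finite alphabets and to [2] for continuous ones. Sometimes the optimum is very simple. Randomized response on a sign is optimal for a Gaussian mean when $\alpha\le1.04$ [12]. Randomized response on a partition is optimal for testing two hypotheses on a finite alphabet [8], although it can lose a constant fraction of the utility with more hypotheses [21].

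Amorino and Gloter [3] singled out the staircase mechanisms that are invariant when the two values are exchanged. They introduced a symmetrization procedure and, for a scalar parameter, split the information into a symmetric part of order $\alpha^2$ and an asymmetric part of size $O(\alpha^3)$. This raises the question of how much is lost by using the *best* symmetric mechanism. The question also has a practical meaning, because symmetric mechanisms are the most informative ones that send a single bit using public randomness.

One-bit mechanisms are known to lose only constant factors at high privacy [1, 5]. For instance, the general transformation of [4] in effect keeps each user with probability $1/2$. Exact constants are known for estimating a discrete distribution. Dividing the one-bit risk of Nam, Tan and Lee [15] by the unrestricted risk of Ye and Barg [19] gives $1+\alpha/3+O(\alpha^2)$ for three symbols, and $\cosh^2(\alpha/2)$ in the limit of large alphabets. To our knowledge, the worst case over all models was not known, even to first order in $\alpha$.

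We find this worst case exactly for every $\alpha\le\log2$, the dimension of the parameter being unrestricted. It equals $1+(\sqrt2-1)\alpha+O(\alpha^2)$, and it is approached by a long vector of independent bits, each equal to one with probability about $0.29$. The upper bound comes from merging several independent staircase patterns before symmetrizing. The lower bound requires comparing all binary questions about the vector of bits. We show that, at the critical probability, none is better than asking for one bit or for the disjunction of two. We also determine the leading term of the loss as $\alpha\to\infty$, and its order of magnitude for every $\alpha$ and every dimension. We do not determine the exact value for $\alpha>\log2$.

Section 2 defines the quantities under study. Section 3 states the results, and Section 4 proves them.

## 2 Problem formulation

The private and public variables $X$ and $Z$ take values in Polish spaces $\mathcal X$ and $\mathcal Z$. A Markov kernel $Q$ is $\alpha$-LDP if $Q(x,A)\le e^\alpha Q(x',A)$ for all $x,x'$ and all Borel sets $A$. Throughout, $\alpha>0$, $|\cdot|$ is the Euclidean norm, and
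$$\lambda=e^\alpha-1,\qquad t=\frac{\lambda}{\lambda+2}.$$

### 2.1 The staircase mechanism

Let $\pi$ be a probability measure on $\mathcal Z$, and let $h_z(x)\in[0,1]$ be jointly measurable. The relations
$$\int h_z(x)\,\pi(dz)=c,\qquad Q(x,dz)=\frac{1+\lambda h_z(x)}{1+\lambda c}\,\pi(dz),\tag{1}$$
with $c$ independent of $x$, define an $\alpha$-LDP mechanism. We call $c$ its *coverage*. It is a staircase mechanism when each $h_z$ is the indicator of a set $F_z$. The following is a convenient form of the representation in [2, 11].

**Lemma 1.** *For every $\alpha$-LDP mechanism $Q$ and every probability $P$ on $\mathcal X$, there are $\pi,h,c$ such that (1) holds for $P$-almost every $x$.*

In [3], a staircase mechanism is encoded by a measure on the patterns $r=1+\lambda\mathbf 1_{F_z}$. It is symmetric if this measure is invariant under $r\mapsto e^\alpha+1-r$, that is, under complementation of $F_z$.

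Pairing each set with its complement gives the description we use. A *symmetric mechanism* draws $U$ independently of $X$. It releases $U$ together with the bit $\mathbf 1_{F_U}(X)$, flipped with probability $1/(e^\alpha+1)$.

### 2.2 Parametric models and Fisher information

A *model of dimension $d$* is a family $(P_\theta)$, indexed by a neighbourhood of $\theta_0\in\mathbb R^d$, that is differentiable in quadratic mean at $\theta_0$. Write $P=P_{\theta_0}$. The score $s$ is centered and square integrable, and we assume that it is not almost surely zero. As in [3, 18], mechanisms may depend on the model and on $\theta_0$.

The privatized model is differentiable in quadratic mean with score $\mathbb E[s(X)\mid Z]$ [18, Lemma 3.1]. Put
$$p(h)=\int h\,dP,\qquad m(h)=\int hs\,dP,$$
and write $p(F),m(F)$ when $h=\mathbf 1_F$. The information matrix of (1) is
$$\mathcal I(Q)=\frac{\lambda^2}{1+\lambda c}\int\frac{m(h_z)m(h_z)^\top}{1+\lambda p(h_z)}\,\pi(dz).\tag{2}$$
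For a symmetric mechanism it equals $\mathbb E\,B(F_U)$, where
$$B(F)=\frac{\lambda^2\,m(F)m(F)^\top}{\psi(p(F))}$$
and
$$\psi(p)=(1+\lambda p)(1+\lambda(1-p))=1+\lambda+\lambda^2p(1-p)=\Big(1+\frac\lambda2\Big)^2\big(1-t^2(2p-1)^2\big).\tag{3}$$

**Definition 1.** The *price of symmetry* $K_d(\alpha)$ is the smallest $K$ with the following property. For every model of dimension $d$ and every $\alpha$-LDP mechanism $Q$, some symmetric mechanism $Q'$ with the same $\alpha$ satisfies
$$\mathcal I(Q)\preceq K\,\mathcal I(Q')$$
in the positive semidefinite order. We set $K(\alpha)=\sup_dK_d(\alpha)$.

Thus multiplying the sample size by $K(\alpha)$ compensates for symmetry in all directions of the parameter at once. Adding dummy coordinates shows that $K_d$ is nondecreasing in $d$. To compute it, define
$$J=\sup_Q\operatorname{tr}\mathcal I(Q),\qquad J^{(s)}=\sup_F\operatorname{tr}B(F).$$

**Lemma 2.** *$K_d(\alpha)$ is the supremum of $J/J^{(s)}$ over all models of dimension $d$.*

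**Remark 1.** $K_d(\alpha)$ is also the price of sending one bit with public randomness. Indeed, let $Q$ be an $\alpha$-LDP mechanism with outputs $\{0,1\}$. Write $Q(x,\{1\})=a+(a'-a)h(x)$, where $a$ and $a'$ are the infimum and the supremum over $x$. Apply randomized response to $\mathbf 1\{h(x)>U\}$, with $U$ uniform on $[0,1]$. Then output $1$ with probability $(e^\alpha a-a')/\lambda$ if the response is $0$, and with probability $(e^\alpha a'-a)/\lambda$ otherwise. Both numbers lie in $[0,1]$ by privacy, and the resulting kernel is $Q$. So $Q$ is a post-processing of a symmetric mechanism.

## 3 Main results

Let $b_\alpha$ be the unique solution in $(0,1)$ of
$$e^\alpha(2b^2-1)=(e^\alpha-1)^2\,b^2(1-b)^2.\tag{4}$$
By (3), this equation is equivalent to $\psi(b^2)=2b^2\psi(b)$.

**Theorem 1.** *For $0<\alpha\le\log2$,*
$$K(\alpha)=\frac{1+(e^\alpha-1)\,b_\alpha}{1+(e^\alpha-1)(1-b_\alpha)}.$$
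*This value is the limit of $J/J^{(s)}$, as $d\to\infty$, in the model of $d$ independent Bernoulli variables parametrized by their log-odds, at the point where all success probabilities equal $1-b_\alpha$.*

For example, $K(\log2)\approx1.3336$. Since $b_\alpha=1/\sqrt2+O(\alpha^2)$, we have
$$K(\alpha)=1+(\sqrt2-1)\alpha+O(\alpha^2).$$

The extremal models in Theorem 1 vary with $\alpha$, whereas the expansion in [3] concerns a fixed model, for which $J^{(s)}$ has order $\alpha^2$. The next result gives the best constant in the $\alpha^3$ term in that setting.

**Theorem 2.** *Every fixed model satisfies*
$$\limsup_{\alpha\to0}\frac{J-J^{(s)}}{\alpha J^{(s)}}\le\sqrt2-1.$$
*Conversely, for every $\kappa<\sqrt2-1$ there is a model on a finite alphabet, of dimension depending on $\kappa$, such that $J\ge(1+\kappa\alpha)J^{(s)}$ for all sufficiently small $\alpha$.*

### 3.1 Symmetrization after merging

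The symmetrization of [3] turns a staircase mechanism into one with information $\int B(F_z)\,\pi(dz)$. By (2), this loses a factor of at most $e^\alpha$. Randomized response on many equiprobable symbols approaches that factor. When the coverage is small, it is better first to take the union of several independent copies of $F_z$. This gives the following bounds.

**Proposition 1.** *Let $\alpha>0$, and let $Q$ have coverage $c=1-b<1$. For an integer $k\ge1$, set $v_k(b)=\psi(b^k)/(kb^{2k-2})$. In every model,*
$$\frac{\operatorname{tr}\mathcal I(Q)}{J^{(s)}}\le\min\left\{v_k(b),\ \frac{\lambda b(1+\lambda b)+v_k(b)}{(1+\lambda)(1+\lambda c)}\right\}.$$

Equation (4) says that $v_1(b)=v_2(b)$. Thus $1-b_\alpha$ is the coverage at which merging two sets begins to help.

### 3.2 An inequality for biased bits

To show that no other construction improves on merging, we need a sharp bound on the first absolute moment of a weighted Bernoulli sum. Put $c_*=1-1/\sqrt2=0.29289\ldots$

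**Proposition 2.** *Let $X_1,\dots,X_d$ be independent Bernoulli variables with mean $c=1-b$. Let $\xi_i=X_i-c$, and let $a\in\mathbb R^d$ be a unit vector.*

1. *If $0.285\le c\le c_*$ and $|u|\le0.02$, then*
$$\mathbb E|u+a\cdot\xi|\le\max\big\{2bc+(b-c)|u|,\ \ 2\sqrt2\,b^2c+(2b^2-1)|u|\big\}.$$
2. *If $c_*<c\le0.293$ and $\eta>0$, there is $\zeta>0$, depending only on $c$ and $\eta$, such that $\mathbb E|a\cdot\xi|\le2bc-\zeta$ whenever $\max_i|a_i|\le1-\eta$.*

For $u\le0$, the two terms in Point 1 are attained by $a=(1,0,\dots,0)$ and $a=(1,1,0,\dots,0)/\sqrt2$. For symmetric signs, upper Khintchine bounds in terms of the largest coefficient are given in [13, 20]. Nearly affine Boolean functions of biased bits are studied in [16]. Our proof follows the usual division into small and large coefficients, but Theorem 1 requires the exact maximum.

### 3.3 Low privacy and the role of the dimension

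**Theorem 3.**

1. *For all $\alpha>0$ and $L>0$,*
$$\cosh^2(\alpha/2)\le K(\alpha)\le e^{2L}\Big(\frac{e^\alpha-1}{4}+\frac1L\Big).$$
*In particular, $K(\alpha)=e^\alpha/4+O(e^{\alpha/2})$ as $\alpha\to\infty$.*
2. *There is a universal constant $C$ such that, for all $\alpha>0$ and $d\ge1$,*
$$C^{-1}d\log(1+e^\alpha/d)\le K_d(\alpha)\le C\,d\log(1+e^\alpha/d).$$

**Remark 2.** The lower bound in Point 1 is the large-alphabet ratio from [15, 19]. The new part is that no model is worse to leading order. For $d=1$, the factor $\alpha$ in Point 2 parallels the logarithmic loss of one-bit quantization in hypothesis testing [17]. Our example adapts the geometric scales used for that problem.

## 4 Proofs

### 4.1 Proof of Lemmas 1 and 2

*Lemma 1.* Let $f(x,z)$ be a jointly measurable density of $Q(x,\cdot)$ with respect to $\vartheta=\int Q(x,\cdot)P(dx)$. Let $f_*(z)$ be its $P$-essential infimum in $x$. Privacy and Fubini's theorem give $0<f_*\le f\le e^\alpha f_*$ almost everywhere. Take $h_z(x)=(f(x,z)/f_*(z)-1)/\lambda$, and take $\pi$ proportional to $f_*\vartheta$. Since $Q(x,\cdot)$ has mass one, $\int h_z(x)\pi(dz)$ is almost surely constant, and (1) follows. ∎

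*Lemma 2.* Let $K$ be the supremum in the statement. Taking traces shows that no smaller constant works in Definition 1.

The range of a finite $\mathbb R^{d+1}$-valued measure is compact [9]. Applied to $F\mapsto(p(F),m(F))$, this shows that the matrices $B(F)$ form a compact set. Its convex hull $\mathcal C$ is compact, and it is the set of information matrices of symmetric mechanisms.

Suppose that $\mathcal I(Q)$ lies outside the closed convex set $\{KB-N:B\in\mathcal C,\ N\succeq0\}$. Strict separation gives a symmetric matrix $W$, necessarily positive semidefinite, such that
$$\operatorname{tr}(W\mathcal I(Q))>K\max_F\operatorname{tr}(WB(F)).$$
The model $y\mapsto P_{\theta_0+W^{1/2}y}$ has score $W^{1/2}s$ at $y=0$. It therefore satisfies $J>KJ^{(s)}$, a contradiction. ∎

### 4.2 Proof of Proposition 1

Rescale the parameter so that $J^{(s)}=\lambda^2$. Then
$$|m(h)|^2\le\psi(p(h))\qquad\text{for every measurable }h:\mathcal X\to[0,1].\tag{5}$$
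For indicators this is the definition of $J^{(s)}$. The general case follows from $h=\int_0^1\mathbf 1\{h>y\}\,dy$ and Jensen's inequality, since $\psi$ is concave.

For $z\sim\pi$, abbreviate $m=m(h_z)$ and $p=p(h_z)$. By (1), $\mathbb Em=0$ and $\mathbb Ep=c$. Set $v=\mathbb E|m|^2+\lambda^2\operatorname{Var}p$.

Draw $z_1,\dots,z_k$ independently from $\pi$, and define
$$G=1-\prod_{j=1}^k(1-h_{z_j}),\qquad Y=\big(m(G),\lambda p(G)\big).$$
For almost every $x$,
$$\mathbb EG(x)=1-b^k,\qquad \mathbb E[G(x)\mid z_j]-\mathbb EG(x)=b^{k-1}(h_{z_j}(x)-c).$$
The variables $\mathbb E[Y\mid z_j]-\mathbb EY$ are projections of $Y-\mathbb EY$ onto orthogonal subspaces. Also $\mathbb Em(G)=0$. Bessel's inequality, (5) and (3) give
$$kb^{2k-2}v\le\mathbb E|Y-\mathbb EY|^2\le\mathbb E\psi(p(G))+\lambda^2\operatorname{Var}p(G)=\psi(1-b^k)=\psi(b^k).$$
Hence $v\le v_k(b)$. By (2), $\operatorname{tr}\mathcal I(Q)\le\lambda^2v$, which proves the first bound.

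For the second, the variable $D=\psi(p)-|m|^2$ is nonnegative and has mean $\psi(c)-v$. Therefore
$$\mathbb E\frac{|m|^2}{1+\lambda p}=1+\lambda b-\mathbb E\frac{D}{1+\lambda p}\le1+\lambda b-\frac{\psi(c)-v}{1+\lambda}=\frac{\lambda b(1+\lambda b)+v}{1+\lambda}.$$
Inserting this in (2) completes the proof. ∎

### 4.3 Proof of Proposition 2

We treat both points together. Assume $0.285\le c\le0.293$ and $|u|\le0.02$, with $u=0$ for Point 2. Put
$$Y=u+a\cdot\xi,\qquad\gamma=(1-2b^2)_+.$$
Then $\gamma=0$ in Point 1, and $0<\gamma<0.001$ in Point 2. We will also use $bc\ge0.203775$ and $b\ge2.4c$.

Step 1 treats small coefficients through the characteristic function. Step 2 conditions on a large coefficient. Steps 3 and 4 bound the remaining term by polynomials of degree four.

**Step 1.** Suppose that $\max_i|a_i|\le0.65$. By independence,
$$|\mathbb Ee^{2\pi\mathrm iY}|^2=\prod_i\big(1-4bc\sin^2(\pi a_i)\big)\le\prod_i\big(0.185+0.815\cos^2(\pi a_i)\big).$$

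If $|a_i|\le1/2$, put $y=4a_i^2$. The product formula for the cosine gives $0\le\cos(\pi a_i)\le1-y$. The derivative of
$$y\mapsto e^{1.6y}\big(0.185+0.815(1-y)^2\big)$$
has the sign of $1.304y^2-0.978y-0.03$. So the maximum of this function on $[0,1]$ is at an endpoint, and it equals $1$. The $i$-th factor is therefore at most $e^{-6.4a_i^2}$.

If $1/2<|a_i|\le0.65$, the factor is at most $0.185+0.815\cos^2(0.65\pi)<0.353$. The number $j$ of such indices is at most $3$. Thus
$$|\mathbb Ee^{2\pi\mathrm iY}|^2\le\max_{0\le j\le3}0.353^j\,e^{-6.4(1-0.4225j)_+}<0.0463<0.216^2.$$

Let $A=|Y|-1/2$, so that $\cos(2\pi A)=-\cos(2\pi Y)$. The function $\chi(y)=\cos(2\pi\min\{\sqrt y,1/2\})$ is convex and nonincreasing on $[0,\infty)$. Moreover, $\chi(A^2)\le\cos(2\pi A)$. By Jensen's inequality,
$$\chi(\mathbb EA^2)\le0.216<\cos(0.43\pi)=\chi(0.215^2).$$
Hence $\mathbb EA^2>0.215^2$. Since $|Y|=Y^2+1/4-A^2$, we obtain
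$$\mathbb E|Y|\le u^2+bc+0.203775.$$
This is at most $2bc+(b-c)|u|$ in Point 1. In Point 2 it is at most $2bc-0.003$, because $bc>0.207$.

**Step 2.** We may now assume $a_1>0.65$, after permuting the coordinates and possibly replacing $(u,a)$ by $(-u,-a)$. If $a_1=1$, which is excluded in Point 2, then $\mathbb E|Y|=2bc-(b-c)u$ and we are done. Otherwise define
$$\tau=\sqrt{1-a_1^2},\qquad\rho=\frac{a_1}\tau>0.855,\qquad w_i=\frac{a_i}{\tau},\qquad V=c+\sum_{i\ge2}w_i\xi_i.$$
We claim that
$$\mathbb EV^2=c,\qquad\mathbb EV^4\le c+\gamma^2.\tag{6}$$

The first identity is immediate. The third and fourth cumulants of $\xi_i$ are $bc(b-c)$ and $-bc(6bc-1)$. Expanding and using $\sum w_i^2=1$ gives
$$\mathbb EV^4=C_0-bc(6bc-1)\sum_{i\ge2}w_i^2(w_i-w_*)^2,\qquad w_*=\frac{2c(b-c)}{6bc-1}=1+\frac{2b^2-1}{6bc-1},$$
where $C_0$ depends only on $c$. When one weight equals $1$, $V$ is Bernoulli and $\mathbb EV^4=c$. Consequently,
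$$C_0=c+bc(6bc-1)(1-w_*)^2.$$
If $c\le c_*$, then $w_*\ge1\ge w_i$, and so $\mathbb EV^4\le c$. If $c>c_*$, then $\mathbb EV^4\le C_0\le c+\gamma^2$, because $bc\le6bc-1$. This proves (6).

Set
$$q=c(1+\rho)-u\sqrt{1+\rho^2},\qquad\ell=\rho-q.$$
Then $Y=\tau(V-q)$ when $X_1=0$, and $Y=\tau(V+\ell)$ when $X_1=1$. Comparing $|Y|$ with $(2X_1-1)Y$ yields
$$\mathbb E|Y|=2bc\,a_1-(b-c)u+2\tau\,\mathbb Eg(V),\qquad g(v)=b(v-q)_++c(-v-\ell)_+.\tag{7}$$

For $\rho\ge0.855$, comparison of the values at $0.855$ and of the derivatives gives
$$\frac12<0.285(1+\rho)-0.02\sqrt{1+\rho^2}\le q\le0.293(1+\rho)+0.02\sqrt{1+\rho^2}\le0.57+\frac{\rho-0.855}3.$$
It follows that
$$q>\tfrac12,\qquad q\ge0.265(1+\rho),\qquad\ell\ge\ell_0(q):=0.285+2(q-0.57)_+.\tag{8}$$
In particular, the two terms of $g$ have disjoint supports.

**Step 3.** Suppose that $q\le3/4$. Consider the polynomial
$$H_q(v)=(q-\tfrac12)v^4+(\tfrac32-2q)v^2,$$
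whose coefficients are nonnegative. We claim that, for all real $v$,
$$H_q(v)\ge v-q,\qquad 2.4\,H_q(v)\ge v-\ell_0(q).\tag{9}$$

The first inequality is affine in $q$. At $q=1/2$ and $q=3/4$ it reads $v^2/2\ge v-1/2$ and $v^4/4\ge v-3/4$, and both hold.

The second is piecewise affine in $q$, so it suffices to check $q=0.5,\ 0.57,\ 0.75$. Using $v^4\ge v^2-1/4$, the difference of the two sides is at least, respectively,
$$1.2v^2-v+0.285,\qquad1.032v^2-v+0.243,\qquad0.6v^2-v+0.495.$$
All three discriminants are negative. This proves (9).

Since $H_q$ is even and $b\ge2.4c$, we deduce $g\le bH_q$. By (6), $\mathbb EH_q(V)\le c(1-q)+\gamma^2/4$. Substituting in (7), with $\tau(1-q)=b\tau-ca_1+u$, gives
$$\mathbb E|Y|\le2b^2c(a_1+\tau)+(1-2b^2)u+\gamma^2/2.$$
As $a_1+\tau\le\sqrt2$, this proves Point 1 in the present case. In Point 2 it gives
$$\mathbb E|Y|\le2bc\sqrt{1-\gamma}+\gamma^2/2\le2bc-\gamma/10.$$

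**Step 4.** Suppose that $q>3/4$, and put $\beta=27/(256q^3)<1/4$. For every $y>0$, we have $(v-y)_+\le27v^4/(256y^3)$. By (8), $\ell\ge0.86q$, so $c/\ell^3\le b/q^3$. Hence $g(v)\le b\beta v^4$.

Put $\omega=\rho+\sqrt{1+\rho^2}=\tau/(1-a_1)$. Equations (6) and (7) give
$$\mathbb E|Y|\le2bc\Big[a_1+(1-a_1)\,\beta\omega\,\big(1+\gamma^2/c\big)\Big]-(b-c)u.\tag{10}$$
Note that $\omega/(1+\rho)^3$ decreases in $\rho$, since its logarithmic derivative is $(1+\rho^2)^{-1/2}-3/(1+\rho)<0$.

For Point 1, it suffices to show $\beta\omega\le1$. If $\rho\le15/8$, then $\omega\le4$ and this is clear. If $\rho>15/8$, then (8) and the monotonicity just noted give
$$\beta\omega\le\frac{27\cdot4}{256\,(0.265\cdot23/8)^3}<1.$$

For Point 2, we have $q=c(1+\rho)$, so $\beta\omega$ decreases in $\rho$. At $q=3/4$ we have $\rho<1.6$ and $\omega<3.5$. Thus $\beta\omega<7/8$, and (10) yields $\mathbb E|Y|\le2bc(1-\eta/10)$.

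Both points are proved, with $\zeta=\min\{0.003,\ \gamma/10,\ bc\eta/5\}$. ∎

### 4.4 Proof of Theorem 1

Here $\lambda\le1$ and $t\le1/3$. Denote the claimed value by $K_*$. Step 1 locates $b_\alpha$, and Step 2 proves the upper bound. Steps 3 and 4 treat the Bernoulli model.

**Step 1.** We show that
$$1/\sqrt2<b_\alpha<0.715,\qquad K_*\ge1+\lambda/3.\tag{11}$$
Equation (4) says that the function
$$b\mapsto2-\frac1{b^2}-\frac{\lambda^2}{1+\lambda}(1-b)^2$$
vanishes. This function is strictly increasing on $(0,1)$. It is negative at $1/\sqrt2$. It is positive at $0.715$, because $\lambda^2/(1+\lambda)\le1/2$.

At $b=(4+\lambda)/(6+\lambda)$ it equals
$$\frac{\lambda^2+4\lambda-4}{(4+\lambda)^2}-\frac{4\lambda^2}{(1+\lambda)(6+\lambda)^2}.$$
This is nonpositive, since $4\lambda-4\le0$ and $(1+\lambda)(6+\lambda)^2\le4(4+\lambda)^2$. Hence $b_\alpha\ge(4+\lambda)/(6+\lambda)$, which is equivalent to $K_*\ge1+\lambda/3$.

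**Step 2.** Let $Q$ have coverage $1-b$. If $b=0$, its information vanishes. If $0<b\le b_\alpha$, Proposition 1 with $k=1$ gives
$$\frac{\operatorname{tr}\mathcal I(Q)}{J^{(s)}}\le\frac{1+\lambda b}{1+\lambda(1-b)}\le K_*.$$
If $b\ge0.9$, the same ratio is at most $v_4(b)\le(1+\lambda/2)^2/2\le1+\lambda/3\le K_*$.

For the remaining values, put $\Phi_k(b)=\lambda b(1+\lambda b)+v_k(b)$. It suffices to prove
$$\Phi_k(b)\le K_*(1+\lambda)\big(1+\lambda(1-b)\big)\tag{12}$$
for $k=2$ on $[b_\alpha,0.8215]$, and for $k=3$ on $[0.8215,0.9]$. The functions
$$\Phi_2(b)=\frac{1+\lambda}{2b^2}+\lambda b+\lambda^2\frac{1+b^2}2,\qquad\Phi_3(b)=\frac{1+\lambda}{3b^4}+\lambda b+\lambda^2\frac{b^{-1}+2b^2}3$$
are convex, and the right side of (12) is affine in $b$. Only the endpoints need checking.

At $b_\alpha$, we have $v_2=v_1$, so (12) is an equality.

At $b=0.8215$,
$$\Phi_2\le0.7409+1.5624\lambda+0.8375\lambda^2,\qquad\Phi_3\le0.7319+1.5534\lambda+0.8557\lambda^2.$$
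For $\lambda\le1$, both are at most $(1+\lambda)(0.741+0.83\lambda)$. Furthermore,
$$0.741+0.83\lambda\le(1+\lambda/3)(1+0.1785\lambda),$$
because the right side minus the left side decreases on $[0,1]$ and equals $1/3000$ at $\lambda=1$. By (11), this gives (12).

At $b=0.9$,
$$\Phi_3\le(1+\lambda)(0.51+0.92\lambda)\le(1+\lambda)(1+\lambda/3)(1+\lambda/10).$$

Thus $J\le K_*J^{(s)}$ in every model, and Lemma 2 gives $K(\alpha)\le K_*$.

**Step 3.** Take $b=b_\alpha$ and $c=1-b$, so that $0.285<c<c_*$. The Bernoulli model has score $\xi=(X_i-c)_{i\le d}$. We prove that
$$J^{(s)}=\lambda^2b^2c^2/\psi(c).\tag{13}$$

For a set $F$, put $\varepsilon=2\mathbf 1_F(X)-1$, $\bar\varepsilon=\mathbb E\varepsilon$ and $w=|\mathbb E[\varepsilon\xi]|$. By (3),
$$\operatorname{tr}B(F)=\frac{t^2w^2}{1-t^2\bar\varepsilon^2}.$$
Let $\delta=b-c$ and $R^2=4b^2c^2/(1-t^2\delta^2)$. The right side of (13) equals $t^2R^2$, and it is attained by $F=\{X_1=1\}$. We must show that every $F$ satisfies
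$$N:=w^2/R^2+t^2\bar\varepsilon^2\le1.$$

The two pairs $(w,\bar\varepsilon)=(2bc,\delta)$ and $(2\sqrt2b^2c,\,2b^2-1)$ lie on the ellipse $N=1$. For the second pair, this is the identity $\psi(b^2)=2b^2\psi(b)$. Proposition 2 and the Cauchy–Schwarz inequality therefore give
$$\mathbb E|u+a\cdot\xi|\le\sqrt{R^2+u^2/t^2}\qquad\text{for }|a|=1,\ |u|\le0.02.\tag{14}$$

Suppose that some $F$ has $N>1$. Apply Bessel's inequality to the orthonormal system formed by $1$ and the $\xi_i/\sqrt{bc}$. We get
$$R^2(1-t^2\bar\varepsilon^2)<w^2\le bc(1-\bar\varepsilon^2).$$
The outer expressions agree when $\bar\varepsilon^2=\delta^2$, and $R^2t^2<bc$. Hence $|\bar\varepsilon|<\delta$, and then $w>2bc$.

Choose $a=\mathbb E[\varepsilon\xi]/w$ and $u=t^2R^2\bar\varepsilon/w$. Since $\delta<0.43$ and $t\le1/3$,
$$|u|\le\frac{2bc\,\delta t^2}{1-t^2\delta^2}\le\frac{\delta(1-\delta^2)}{2(9-\delta^2)}<0.02.$$
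Thus (14) applies, and
$$\frac{R^2N}w=\mathbb E[\varepsilon(u+a\cdot\xi)]\le\sqrt{R^2+u^2/t^2}=\frac{R^2\sqrt N}w.$$
This contradicts $N>1$ and proves (13).

**Step 4.** The following construction works for every $\alpha>0$ and every $c=1-b\in(0,1)$. For $x\in\{0,1\}^d$ with average $\bar x$, define
$$h_i(x)=\begin{cases}c\,x_i/\bar x&\text{if }\bar x\ge c,\\ 1-b(1-x_i)/(1-\bar x)&\text{if }\bar x<c.\end{cases}$$
These functions take values in $[0,1]$, and their average over $i$ is $c$. With $\pi$ uniform on $\{1,\dots,d\}$, they define a mechanism $Q_d$ through (1). It releases one index, favouring those where the bit equals one.

By exchangeability, $p(h_i)=c$. For fixed $x$, the differences $h_i(x)-x_i$ all have the same sign, so
$$\mathbb E|h_i(X)-X_i|=\mathbb E|\bar X-c|\le d^{-1/2}.$$
Therefore $|m(h_i)|\ge\mathbb E[h_i(X)\xi_i]\ge bc-d^{-1/2}$. By (2),
$$\liminf_{d\to\infty}\operatorname{tr}\mathcal I(Q_d)\ge\frac{\lambda^2b^2c^2}{(1+\lambda c)^2}.\tag{15}$$
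For $c=1-b_\alpha$, dividing by (13) gives $\psi(c)/(1+\lambda c)^2=K_*$. Together with Step 2, this proves the theorem. ∎

### 4.5 Proof of Theorem 2

The upper bound follows from Theorem 1 and Lemma 2. For the converse we fix the number of ones, which removes the need for the correction in Step 4 above.

Since $1-2c_*=\sqrt2-1$, we can choose a rational $c\in(c_*,0.293]$ with $1-2c>\kappa$. Let $b=1-c$, and let $n$ be large with $cn$ an integer. Take $X'$ uniform on the vectors of $\{0,1\}^n$ with exactly $cn$ ones. Its exponential tilts form a model with score $\xi'=X'-c\mathbf 1$, which is orthogonal to $\mathbf 1=(1,\dots,1)$.

The sets $F_i=\{X_i'=1\}$, with $i$ uniform, have coverage $c$. They satisfy $p(F_i)=c$ and
$$2|m(F_i)|=D:=2bc\sqrt{n/(n-1)}.$$
We claim that, for $n$ large enough,
$$\mathbb E|a\cdot\xi'|\le D\qquad\text{for every unit vector }a\perp\mathbf 1.\tag{16}$$
Put $\eta=bc^4/32$. We distinguish two cases.

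*Case 1: $\max_i|a_i|\le1-\eta$.* Take independent uniform variables $U_1,\dots,U_n$. Let $X_i=\mathbf 1\{U_i\le c\}$, and let $X'$ mark the $cn$ smallest $U_i$. The vector $\Delta=X-X'$ is exchangeable, with $\mathbb E\Delta_1^2=\mathbb E|\bar X-c|\le1/(2\sqrt n)$. Since $a\perp\mathbf 1$,
$$\mathbb E(a\cdot\Delta)^2=\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2\le n^{-1/2}.$$
Point 2 of Proposition 2 gives $\mathbb E|a\cdot\xi'|\le2bc-\zeta+n^{-1/4}$. This is less than $D$ once $n\ge\zeta^{-4}$.

*Case 2: $\max_i|a_i|>1-\eta$.* We may assume $a_1>1-\eta$. Let $v=2m(F_1)/D$, which is the unit vector proportional to $(1,0,\dots,0)-\mathbf 1/n$. Write $a=a'v+w$, with $w$ orthogonal to $v$ and to $\mathbf 1$. Then
$$1-\eta\le a'\le1-|w|^2/2,\qquad|w|^2\le2\eta.$$
With $\varepsilon=2X_1'-1$, we have $\varepsilon\,v\cdot\xi'\ge c$ and $\mathbb E[\varepsilon\,a\cdot\xi']=a'D$. Hence
$$\mathbb E|a\cdot\xi'|\le a'D+2\,\mathbb E\big(|w\cdot\xi'|-c/2\big)_+\le a'D+16c^{-3}\,\mathbb E(w\cdot\xi')^4.$$

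The variable $w\cdot\xi'$ is a sum of $cn$ draws without replacement from the centered population $(w_i)$. Hoeffding's theorem [10, Theorem 4] states that sampling with replacement can only increase the expectation of a continuous convex function of the sum. Thus
$$\mathbb E(w\cdot\xi')^4\le c\sum_iw_i^4+3c^2|w|^4\le|w|^4.$$
It follows that $\mathbb E|a\cdot\xi'|\le D-bc|w|^2+16c^{-3}|w|^4\le D$. This proves (16).

Fix such an $n$. By (16), every set $F$ has $2|m(F)|\le D$. Since $\psi\ge1+\lambda$, we get $J^{(s)}\le\lambda^2D^2/(4(1+\lambda))$. The staircase mechanism defined by the sets $F_i$ gives $J\ge\lambda^2D^2/(4(1+\lambda c)^2)$. Therefore
$$\frac J{J^{(s)}}\ge\frac{1+\lambda}{(1+\lambda c)^2}=1+(1-2c)\alpha+O(\alpha^2).$$
Since $1-2c>\kappa$, the theorem follows. ∎

### 4.6 Proof of Theorem 3

**Step 1: lower bound in Point 1.** In the Bernoulli model, Bessel's inequality gives $|m(F)|^2\le bc\,p(F)(1-p(F))$. By (3), $J^{(s)}\le bc\,t^2$. Take $c=1/(e^\alpha+1)$ in (15). The ratio of the two bounds is $(e^\alpha+1)^2/(4e^\alpha)=\cosh^2(\alpha/2)$.

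**Step 2: upper bound in Point 1.** Normalize as in (5), and let $Q$ have coverage $c>0$; otherwise its information vanishes. We now merge a Poisson number of patterns. Let $(z_j)$ be a Poisson process with finite intensity
$$\nu(dz)=\frac Lc\,\frac{\pi(dz)}{1+\lambda p(h_z)}.$$
By (1), $\Lambda(x):=\int h_z(x)\,\nu(dz)\le L$. Define the $[0,1]$-valued function
$$G(x)=e^{\Lambda(x)-L}\Big(1-\prod_j(1-h_{z_j}(x))\Big).$$
The product has mean $e^{-\Lambda(x)}$, so $\mathbb EG(x)\le\Lambda(x)$. By concavity of $p\mapsto p/(1+\lambda p)$, this gives $\mathbb Ep(G)\le L/(1+\lambda c)$.

Let $W=\sum_jm(h_{z_j})-\int m(h_z)\,\nu(dz)$, and let $\sigma^2=\mathbb E|W|^2=\int|m(h_z)|^2\,\nu(dz)$. For a square-integrable functional $Y$ of the process, the Mecke formula [14, Theorem 4.1] gives
$$\mathbb E[Y\cdot W]=\int\mathbb E[Y^{+z}-Y]\cdot m(h_z)\,\nu(dz),$$
where $Y^{+z}$ is computed after adding a point at $z$. Adding this point increases the mean of $G(x)$ by exactly $e^{-L}h_z(x)$. Hence $\mathbb E[m(G)\cdot W]=e^{-L}\sigma^2$. The Cauchy–Schwarz inequality and (5) yield
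$$e^{-2L}\sigma^2\le\mathbb E|m(G)|^2\le1+\lambda+\frac{\lambda^2L}{1+\lambda c}.$$
By (2),
$$\frac{\operatorname{tr}\mathcal I(Q)}{J^{(s)}}=\frac{c\,\sigma^2}{L(1+\lambda c)}\le e^{2L}\left(\frac{(1+\lambda)c}{L(1+\lambda c)}+\frac{\lambda^2c}{(1+\lambda c)^2}\right)\le e^{2L}\Big(\frac1L+\frac\lambda4\Big).$$
Lemma 2 gives the stated bound. The choice $L=e^{-\alpha/2}$ gives the asymptotic formula.

**Step 3: upper bound in Point 2.** Put $f=d\log(1+e^\alpha/d)$, so that $\log2\le f\le e^\alpha$. Proposition 1 with $k=1$ gives $1\le K_d(\alpha)\le e^\alpha$. We may therefore assume $\lambda\ge8$ in this step and the next.

Rescale so that $J^{(s)}=1$. Then (5) becomes $|m(h)|^2\le\psi(p(h))/\lambda^2\le p(h)+2/\lambda$. The public score
$$S=\mathbb E[s(X)\mid Z]=\frac{\lambda m(h_Z)}{1+\lambda p(h_Z)}$$
thus satisfies $|S|^2\le2\lambda$.

For a unit vector $v$ and $0<y\le\sqrt{2\lambda}$, let $A$ be the set of outputs on which $v\cdot S>y$. Let $r$ be its probability. The function $h=Q(\cdot,A)$ has $p(h)=r$ and $v\cdot m(h)\ge yr$. So $y^2r^2\le r+2/\lambda$, which implies
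$$r\le y^{-2}+y^{-1}\sqrt{2/\lambda}\le3y^{-2}.$$
For larger $y$ we have $r=0$. If $\Gamma$ is an independent standard Gaussian vector in $\mathbb R^d$, it follows that
$$\tfrac17\,\mathbb P(|S|>y)\le\mathbb P(\Gamma\cdot S>y)\le3d/y^2.$$
Therefore
$$\operatorname{tr}\mathcal I(Q)=\mathbb E|S|^2\le\int_0^{2\lambda}\min\{1,21d/y\}\,dy\le42\,d\log\Big(1+\frac{2\lambda}{21d}\Big)\le42f.$$

**Step 4: lower bound in Point 2.** Suppose first that $d\le\lambda/8$, and set $M=\lfloor\log_4(\lambda/(2d))\rfloor\ge1$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Let $X$ take each value $\pm2^j\mathbf e_i$, for $1\le j\le M$ and $1\le i\le d$, with probability $4^{-j}/(2d)$. Otherwise let $X=0$. The exponential tilts of this law have score $X$, and $\mathbb E|X|^2=M$.

Summing a geometric series gives $\mathbb P(v\cdot X>y)\le1/(dy^2)$ for every unit vector $v$ and every $y>0$. Hence
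$$|m(F)|\le\int_0^\infty\min\{p(F),1/(dy^2)\}\,dy=2\sqrt{p(F)/d}.$$
Since $B(F)=B(F^c)$, we may assume $p(F)\le1/2$. Then $\psi(p(F))\ge\lambda^2p(F)/2$, and so $J^{(s)}\le8/d$.

Now apply randomized response to all $N=2dM+1\le\lambda$ values of $X$. This is (1) with singletons and $c=1/N$. Every nonzero value $x$ has $\lambda P(\{x\})\ge1$, so
$$J\ge\frac{\lambda^2}{N+\lambda}\sum_x\frac{|x|^2P(\{x\})^2}{1+\lambda P(\{x\})}\ge\frac M4.$$
Thus $K_d(\alpha)\ge dM/32$. Since $1+e^\alpha/d\le4^{M+2}$, we have $f\le5dM$, and $K_d(\alpha)\ge f/160$.

Finally, if $d>\lambda/8$, monotonicity in the dimension gives $K_d(\alpha)\ge\lfloor\lambda/8\rfloor/32\ge\lambda/512\ge f/576$. ∎
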